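# The Speed of Risk Averse Learning When Risks Are Similar

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how quickly a monotonically risk averse learner, in the sense of Oyarzun and Sarin, can stop choosing risky actions. In environments with one safe and one risky payoff distribution, we find the best exponential rate at which the probability of a risky choice can fall with the horizon, to leading order as the two distributions approach each other. With two actions, initially equally likely, and a known horizon, this rate is at most 3/4 of the rate of an unrestricted experiment, even if the learning process is tailored to the environment. The bound is 39/64 if it is not known which action is safer, and 3/7 if the size of the difference in risk is also unknown. All three bounds are sharp for lotteries with three prizes.

## 1 Introduction

An individual can come to avoid risk without forming beliefs about it. Oyarzun and Sarin (2013), henceforth OS, call a learning rule monotonically risk averse if, in every environment, the probability of the safest actions does not fall in expectation. They characterize these rules. They also show that slow versions of them converge to the safest actions with high probability, given a sensitivity condition. Their analysis does not say how long this takes, or whether some other rule with the same short run property would do much better.

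We study the best that such rules can do. The learner may have any amount of memory and may take steps of any size. We measure performance by the exponential rate at which the probability of a risky choice at date $T$ falls with $T$. We consider environments in which each action has one of two payoff distributions, one safer than the other. Our results concern the limit in which first the horizon grows and then the two distributions approach each other.

In the first part of the paper the process may be designed for the environment it faces. Even so, its rate is finite, and we compute it (Proposition 1). Two things limit the learner. First, she can use only the projection of the likelihood ratio on the concave functions. Second, her behavior is both her experiment and her decision, so she must pass through behaviors that reveal little. Choosing the safest actions with probability $p$ is $4p(1-p)$ times as informative as an even split. The optimal rate is proportional to the *ironed* version of this function, which equals $3/4$ for all $p\ge 1/4$. When she starts above $1/4$, a rule that never lets $p$ reach $1/4$ approaches the optimum.

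In the second part there are two actions, initially equally likely, and the horizon is known. We find the optimal rate when the process must work whichever action is safer (Proposition 2), and when it must also work for all small differences in risk (Proposition 3). These rates are at most $39/64$ and $3/7$ of the unrestricted rate, with equality for lotteries with three prizes. In the latter case, therefore, monotone risk aversion multiplies the time needed for a given small error probability by at least $7/3$. Finally, we construct processes that use no information about the distributions. For a given concave utility function, they approach $3/7$ of the rate of an experiment that compares average utilities (Proposition 4).

The closest work, besides OS, is Oyarzun and Ruf (2014). They obtain almost sure convergence with shrinking steps for a class that includes the monotone rules of Börgers, Morales and Sarin (2004). Lamberton, Pagès and Tarrès (2004) and Lamberton and Pagès (2008) study the failure probability and the speed of one such rule, the linear reward-inaction scheme. We know of no earlier determination of the optimal exponential rate over all monotonically risk averse processes. For the slow Cross rules of Example 3 the rate is zero, however the step size is tuned.

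Our benchmark comes from the literature on selecting the best action after an unrestricted experiment (Chernoff, 1952; Glynn and Juneja, 2004; Kaufmann, Cappé and Garivier, 2016). Kato et al. (2022) study that problem for small differences between actions. Several of our tools are also borrowed. Transforming choice probabilities into sub- and supermartingales is standard for learning automata (Lakshmivarahan and Thathachar, 1976). Our step sizes resemble the portfolio rules of Merton (1969) and Black and Perold (1992). Ironing is familiar from Myerson (1981), and the stopping boundary in Proposition 2 is of the type introduced by Anderson (1960).

## 2 Framework

We use the model of OS. There is a finite set of actions $A$ and a compact interval of monetary payoffs $X$. A *learning process* consists of measurable maps $\alpha:S\to\Delta(A)$ and $\pi:S\times A\times X\to S$, where $S$ is a set of states. In period $t=0,1,\dots$ the agent draws an action $a_t$ from $\alpha(s_t)$, receives an independent draw $x_t$ from its payoff distribution, and moves to $s_{t+1}=\pi(s_t,a_t,x_t)$. The learning rule is $L=\alpha\circ\pi$. Our bounds hold for any $S$, and our constructions use finite dimensional states.

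A distribution $F$ second order stochastically dominates (SOSDs) $G$ if $\int g\,dF\ge\int g\,dG$ for all concave $g:X\to\mathbb R$. An action is *safest* if its distribution SOSDs those of all the actions.

**Definition 1** *A process is* monotonically risk averse (MRA) *if, at every state and in every environment, the expected change in the probability of the set of safest actions is nonnegative.*

Proposition 1 and Lemma 2 of OS show that a process is MRA if and only if two conditions hold at every state $s$:

- *Impartiality:* $\sum_{a'}\alpha_{a'}(s)L_a(s,a',x)=\alpha_a(s)$ for all $a$ and $x$.
- *Cross-convexity:* $L_a(s,a',\cdot)$ is convex whenever $a\ne a'$ and $\alpha_{a'}(s)>0$.

Fix distinct distributions $F$ and $G$ on $X$ such that $F$ SOSDs $G$. Let $H=(F+G)/2$ and $h=dF/dH-1$, so that $|h|\le1$ and $\int h\,dH=0$. For $\varepsilon\in[-1,1]$ let
$$F_\varepsilon=\tfrac{1+\varepsilon}2F+\tfrac{1-\varepsilon}2G,\qquad\text{that is,}\qquad dF_\varepsilon=(1+\varepsilon h)\,dH .$$
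Fix a nonempty proper subset $B$ of $A$. In *environment $\varepsilon$*, the actions in $B$ pay according to $F_\varepsilon$ and the others according to $F_{-\varepsilon}$. The set of safest actions is $B$ if $\varepsilon>0$ and $A\setminus B$ if $\varepsilon<0$.

We write $P_\varepsilon$ and $E_\varepsilon$ for probability and expectation in this environment. Let $p_t=\sum_{a\in B}\alpha_a(s_t)$. Throughout, $q$ stands for $1-p$. The *error* $e_T(\varepsilon)$ is the probability that $a_T$ is not a safest action. Thus $e_T(\varepsilon)=E_\varepsilon q_T$ for $\varepsilon>0$.

**Definition 2** *Fix an initial behavior with $p_0\in(0,1)$. A* plan *specifies, for each horizon $T$, an MRA process and an initial state with that behavior. Its* rate *in environment $\varepsilon\neq0$ is*
$$r(\varepsilon)=\liminf_{T\to\infty}-\frac1T\log e_T(\varepsilon).$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(H)$, and let $\|\cdot\|_\infty$ be the supremum norm on $X$. Real valued concave functions on $X$ are bounded. Let $\varphi$ be the projection of $h$ on the closure of the cone of these functions, and let $\sigma=\|\varphi\|$. By the usual properties of projections on cones,
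$$\langle h,g\rangle\le\langle\varphi,g\rangle\ \text{ for all concave }g,\qquad \sigma=\sup\{\langle h,g\rangle: g\text{ concave},\ \|g\|=1\}.\tag{1}$$
We have $0<\sigma\le\|h\|$. Define
$$I=\tfrac12\|h\|^2,\qquad K=\tfrac38\sigma^2\le\tfrac34 I .$$
With two actions, an unrestricted learner who does not know which is safer has optimal rate $I\varepsilon^2$, to leading order (Remark 1).

The following lemma reduces the analysis to the dynamics of $p_t$.

**Lemma 1** *Consider a state at which $B$ has probability $p\in(0,1)$.*

*(i) For an MRA process there is a concave $g$, with $-\min\{p/q,q/p\}\le g\le1$, such that the expected next probability of $B$, given the payoff $x$, is*
$$p+qg(x)\ \text{ if the action is in }B,\qquad p-pg(x)\ \text{ otherwise.}\tag{2}$$

*(ii) If $g$ is concave and $-\frac12\min\{p,q\}\le g\le\frac12$, there is an impartial and cross-convex update under which the next probability of $B$ is exactly (2).*

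**Proof.** (i) Write $L_B=\sum_{a\in B}L_a$ and define $g$ by
$$p-pg(x)=q^{-1}\sum_{a'\notin B}\alpha_{a'}L_B(s,a',x).$$
Cross-convexity makes $g$ concave. Impartiality gives $p^{-1}\sum_{a'\in B}\alpha_{a'}L_B(s,a',x)=p+qg(x)$. The bounds hold because both quantities lie in $[0,1]$.

(ii) Let $m=\max\{0,-\inf g\}$. Let $[a']$ be whichever of $B$ and $A\setminus B$ contains $a'$, and let $\alpha_{[a']}$ be its probability. Set
$$L_a(s,a',x)=\alpha_a\Big(1-g(x)-\frac{m\,1_{\{a\in[a']\}}}{\alpha_{[a']}}\Big)+1_{\{a=a'\}}\big(g(x)+m\big).$$
These numbers are nonnegative and sum to one over $a$. They are convex in $x$ for $a\neq a'$, and their $\alpha$-weighted average over $a'$ is $\alpha_a$. Summing over $a\in B$ gives (2). ■

If $p\in\{0,1\}$, impartiality implies that $p$ does not change.

## 3 Known Environments

In this section the plan may depend on $F$, $G$, $B$ and $\varepsilon$. Its processes must still be MRA, which restricts them in all environments. Define
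$$\iota(p)=\begin{cases}4p(1-p)&\text{if }p\le1/4,\\ 3/4&\text{if }p\ge1/4.\end{cases}$$

**Proposition 1** *For any finite number of actions and any $p_0\in(0,1)$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{\text{plans}}\ \frac{r(\varepsilon)}{\varepsilon^2}=\iota(p_0)\frac{\sigma^2}2 .$$
*The limit is the same if we allow only processes that do not depend on the horizon and whose state is the current behavior.*

For $p_0\ge1/4$ the limit is $K$. The proof rests on two lemmas. The first bounds the error of every process at every date, and is proved in the Appendix.

**Lemma 2** *(i) For every $\kappa>3/4$ there are $c,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$, all MRA processes, all initial states and all $T$,*
$$e_T(\varepsilon)\ge c\,q_0\exp(-\kappa\sigma^2\varepsilon^2T/2).$$

*(ii) For initial states with a given $p_0\in(0,1/4)$, the same holds for every $\kappa>4p_0q_0$, with constants that also depend on $p_0$.*

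The second lemma constructs what we call the *floor rule* for a concave function $v$.

**Lemma 3** *Let $0<\kappa<\iota(p_0)$. There are $d>0$ and $C\ge1$, depending only on $\kappa$ and $p_0$, with the following property. For every concave $v$ with $\|v\|_\infty\le d$ there is an MRA process with $S=\Delta(A)$, not depending on $F$, $G$ or $\varepsilon$, such that for all $\varepsilon\in(0,1]$ and all $T$,*
$$e_T(\varepsilon)\le C\exp\Big(-\kappa T\Big[\varepsilon\langle h,v\rangle-\tfrac12(1+\varepsilon)(1+C\|v\|_\infty)\|v\|^2\Big]\Big).\tag{3}$$

**Proof.** Choose a floor $f\in(0,1/4]$ with $f<p_0$ and $\kappa<4f(1-f)$. Let
$$U(p)=\int_f^p\Big(\frac{4z(1-z)}\kappa-1\Big)dz .$$
Since
$$\int_f^1\big(4z(1-z)-4f(1-f)\big)dz=\tfrac23(1-f)^2(1-4f)\ge0,$$
we have $U(1)>0$. The derivative $U'$ is first positive and then negative, so $U>0$ on $(f,1]$. The function $U(p)-q$ is strictly increasing and vanishes at some $p^\circ\in(f,1)$. Define
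$$w(p)=\min\{U(p),q\},\qquad V(p)=(1-p^\circ)\exp\Big(-\int_{p^\circ}^p\frac{dz}{w(z)}\Big),\qquad p\in(f,1).$$
The function $w$ has Lipschitz constant $1/\kappa$, and $w\le\min\{(p-f)/\kappa,\,q\}$. We have $V\ge q$, with equality on $[p^\circ,1)$. The derivative $V'=-V/w$ is locally Lipschitz. The second derivative $V''=V(1+w')/w^2$ is zero above $p^\circ$, and below $p^\circ$ it equals
$$D(p):=\frac{4pq\,V(p)}{\kappa\,w(p)^2}.$$

Let $\bar p=(1+p^\circ)/2$. The floor rule uses the update of Lemma 1(ii) with
$$g(x)=\frac{\kappa\,w(p)}{2pq}\Big(v(x)+\|v\|_\infty1_{\{p>\bar p\}}\Big)$$
when $p\in(f,1)$, and leaves behavior unchanged otherwise. Write $p'$ for the next value of $p$. We check that the update is feasible when $d$ is small, and bound $E_\varepsilon V(p')$. By (2),
$$V'(p)\,E_\varepsilon[p'-p]=V'(p)\,2\varepsilon pq\langle h,g\rangle=-\kappa\varepsilon\langle h,v\rangle V(p).\tag{4}$$

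Suppose $p>\bar p$. Then $0\le g\le2d$. For small $d$ the update is feasible and $p'\in(p^\circ,1)$, where $V$ is affine. Hence (4) is the whole expected change in $V$.

Suppose $f<p\le\bar p$. Then $pq\ge f(1-\bar p)$, so $|g|\le C_1w(p)\|v\|_\infty$ for a constant $C_1$. For small $d$ this is at most $\frac12\min\{p-f,q\}$, so the update is feasible and $p'\in(f,1)$. For $z$ between $p$ and $p'$, each of $w(z)/w(p)$, $V(z)/V(p)$ and $z(1-z)/(pq)$ is $1+O(\|v\|_\infty)$, uniformly in $p$. Therefore $V''(z)\le(1+C\|v\|_\infty)D(p)$ for almost all such $z$. Also $E_\varepsilon(p'-p)^2\le(1+\varepsilon)pq\|g\|^2$. The expected Taylor remainder is thus at most
$$\tfrac12(1+C\|v\|_\infty)D(p)(1+\varepsilon)pq\|g\|^2=\tfrac\kappa2(1+\varepsilon)(1+C\|v\|_\infty)\|v\|^2\,V(p).$$

In both cases $E_\varepsilon V(p')\le V(p)e^{-\kappa b}$, where $b$ is the square bracket in (3). Iterate, use $q\le V$, and enlarge $C$ so that $C\ge V(p_0)$. ■

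**Proof of Proposition 1.** Lemma 2 shows that the upper limit is at most $\iota(p_0)\sigma^2/2$. Conversely, take $\kappa<\iota(p_0)$ and a concave $v_0$ with $\|v_0\|=1$ and $\sigma_0:=\langle h,v_0\rangle>0$. For small $\varepsilon$, the floor rule for $v=\varepsilon\sigma_0v_0$ satisfies
$$e_T(\varepsilon)\le C\exp\big(-T[\kappa\sigma_0^2\varepsilon^2/2-O(\varepsilon^3)]\big)\quad\text{for all }T.\tag{5}$$
By (1), we can let $\sigma_0$ tend to $\sigma$ and $\kappa$ tend to $\iota(p_0)$. ■

Informally, the optimal step leads to the equation $w'=4pq/\kappa-1$, where $w$ must vanish at the floor and at one. This makes $\kappa$ the average of $4p(1-p)$ over $[f,1]$. That average is largest at $f=1/4$, where it equals $3/4$.

## 4 Examples

The first two examples show how much the restriction to concave responses can cost. The third compares Proposition 1 with slow learning.

**Example 1** *[Three prizes] $F$ and $G$ are supported on three points.*

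Then $h$ is positive at the middle prize and negative at the other two, so it extends to a concave function. Hence $\sigma=\|h\|$ and $K=\frac34I$.

**Example 2** *[A small spread among many prizes] $H$ is uniform on $n=2j+1$ equally spaced prizes, indexed by $i=-j,\dots,j$. The function $h$ equals $1$ at $i=0$, equals $-1/2$ at $i=\pm1$, and is zero elsewhere.*

Here $\|h\|^2=3/(2n)$. For concave $g$ let $D_i=g_0-(g_i+g_{-i})/2$, so that $\langle h,g\rangle=D_1/n$. Concavity gives $D_{i+1}-D_i\ge D_1\ge0$ for $i\ge0$. Therefore
$$\|g\|^2\ge\operatorname{Var}_H(D_i)\ge D_1^2\operatorname{Var}_H|i| .$$
It follows that $\sigma^2=O(n^{-4})$ and $K/I=O(n^{-3})$. The loss relative to unrestricted learning can thus be arbitrarily large.

**Example 3** *[Slow Cross rules; OS, Section 5.3] There are two actions, and behavior follows (2) with $g=\theta u$, where $\theta\in(0,1]$ and $u$ is concave with values in $[u_0,u_1]\subset(0,1)$.*

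On every path, $q_T\ge q_0(1-\theta u_1)^T\ge q_0(1-u_1)^{\theta T}$. As in Lamberton et al. (2004, Corollary 1), the risky action is chosen forever with probability at least
$$\prod_{t\ge0}\big(1-p_0(1-\theta u_0)^t\big)\ge q_0^{1/(\theta u_0)}.$$
Since $\min\{\theta T,1/\theta\}\le\sqrt T$, the error is at least $e^{-C\sqrt T}$, with $C$ independent of $\theta$ and $T\geq 1$. The floor rule achieves an error that is exponentially small in $T$.

## 5 Unknown Environments

From now on $A=\{1,2\}$, $B=\{1\}$ and $p_0=1/2$. Subsection 5.1 derives a trade-off between environments with different safest actions. Subsections 5.2 and 5.3 show that this trade-off determines the optimal rates.

### 5.1 Preliminaries

We begin with a standard change of measure.

**Lemma 4** *Fix $y,z\in\mathbb R$ and $\beta>1$. For small $\varepsilon>0$, any learning process, and any event $D$ determined by the first $t$ periods,*
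$$P_{z\varepsilon}(D)\ge P_{y\varepsilon}(D)^{\beta/(\beta-1)}\exp\big(-t[\beta I(y-z)^2\varepsilon^2+O(\varepsilon^3)]\big).$$
*The remainder does not depend on the process, $t$ or $D$.*

**Proof.** Let $Z$ be the likelihood ratio of $P_{y\varepsilon}$ to $P_{z\varepsilon}$ over these periods. Given the past and the current action, the $\beta$th moment of its next factor under $P_{z\varepsilon}$ is
$$\int(1\pm y\varepsilon h)^\beta(1\pm z\varepsilon h)^{1-\beta}dH=1+\beta(\beta-1)I(y-z)^2\varepsilon^2+O(\varepsilon^3).\tag{6}$$
Now apply Hölder's inequality, $P_{y\varepsilon}(D)\le(E_{z\varepsilon}Z^\beta)^{1/\beta}P_{z\varepsilon}(D)^{1-1/\beta}$. ■

At an intermediate date, the learner either has nearly abandoned action 2 or has not. If she has, impartiality makes it unlikely that she will try it again. If she has not, Lemma 2 limits what she can achieve in the remaining time.

**Lemma 5** *Fix $\tau\in(0,1)$, $y\in\mathbb R$, $z>0$ and $\delta>0$. For all small $\varepsilon>0$, every plan satisfies at least one of*
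$$r(\varepsilon)\le\big[\tau I(y-1)^2+(1-\tau)K+\delta\big]\varepsilon^2,\qquad r(-z\varepsilon)\le\big[\tau I(y+z)^2+\delta\big]\varepsilon^2 .$$

**Proof.** For horizon $T$, let $t=\lfloor\tau T\rfloor$ and $D=\{q_t\ge1/(4T)\}$. Lemma 2(i), applied from the state $s_t$, gives
$$e_T(\varepsilon)\ge\frac c{4T}\,P_\varepsilon(D)\exp\big(-(K+\delta/2)\varepsilon^2(T-t)\big).\tag{7}$$

By Lemma 1(i), a choice of action 1 raises $q$ to at most $q/(1-q)$, so it lowers $1/q$ by at most one. On the complement $D^c$, therefore, $q$ stays below $1/(3T)$ through date $T$ as long as action 1 is chosen. Given $D^c$, action 1 is chosen at all dates $t,\dots,T$ with probability at least $1-(T+1)/(3T)\ge1/3$. Hence
$$e_T(-z\varepsilon)\ge\tfrac13P_{-z\varepsilon}(D^c).\tag{8}$$

Either $P_{y\varepsilon}(D)\ge1/2$ for infinitely many $T$, or $P_{y\varepsilon}(D^c)\ge1/2$ for infinitely many $T$. Apply Lemma 4, with $\beta$ close to one, to (7) in the first case and to (8) in the second. ■

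Our constructions begin by *waiting*: behavior stays at $p=1/2$ while the state records data. This corresponds to $g=0$, so it is consistent with monotone risk aversion. Let $\zeta_t=1$ if $a_t=1$ and $\zeta_t=-1$ otherwise. While the agent waits, the pairs $(\zeta_t,x_t)$ are independent, with density $1+\varepsilon\zeta h(x)$ relative to the product $\nu$ of a fair sign and $H$.

The constructions end with a floor rule *toward action 1*, as in Lemma 3, or *toward action 2*, with the labels exchanged. They treat the actions symmetrically, so it suffices to analyze $\varepsilon>0$.

### 5.2 Unknown identity of the safest action

Here the plan may depend on both payoff distributions, but it must work whichever action has the safer one.

**Proposition 2** *With two actions and $p_0=1/2$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{\text{plans}}\ \frac{\min\{r(\varepsilon),r(-\varepsilon)\}}{\varepsilon^2}=K\Big(1-\frac K{4I}\Big).$$
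*This is at most $\frac{39}{64}I$, with equality if and only if $\sigma=\|h\|$.*

**Proof.** *Upper bound.* Let $\gamma=K/(4I)\le3/16$. Apply Lemma 5 with $z=1$, $y=1-2\gamma$ and $\tau=\gamma/(1-\gamma)$. Both square brackets equal $K(1-\gamma)+\delta$.

*Construction.* Now fix any $\gamma\in(0,K/(4I))$, and let
$$\psi=-\log\int(1+\varepsilon\zeta h)^{1-\gamma}(1-\varepsilon\zeta h)^\gamma\,d\nu,\qquad b=\frac\psi{1-\gamma}.$$
Expanding as in (6) gives $\psi=4\gamma(1-\gamma)I\varepsilon^2+O(\varepsilon^3)$. Since $4\gamma I<K$, inequality (5) provides, for small $\varepsilon$, a floor rule whose error after $N$ periods is at most $Ce^{-bN}$ for all $N$.

The agent waits and records
$$\Lambda_t=\sum_{j<t}\log\frac{1+\varepsilon\zeta_jh(x_j)}{1-\varepsilon\zeta_jh(x_j)}$$
until the first date $t^*$ at which $|\Lambda_{t^*}|\ge b(T-t^*)$. Note that $t^*\le T$. She then uses the floor rule toward action 1 if $\Lambda_{t^*}\ge0$, and toward action 2 otherwise. A tie can occur only at $t^*=T$, where it does not affect the error.

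The integral defining $\psi$ is unchanged when $\gamma$ is replaced by $1-\gamma$. Hence, for $\lambda\in\{\gamma,1-\gamma\}$, the process $M^\lambda_t=\exp(-\lambda\Lambda_t+\psi t)$, stopped at $t^*$, is a $P_\varepsilon$-martingale with mean one.

If $\Lambda_{t^*}<0$ then $M^{1-\gamma}_{t^*}\ge e^{\psi T}$. Thus $P_\varepsilon(\Lambda_{t^*}<0)\le e^{-\psi T}$. Since $\Lambda$ has bounded increments, we also have $\Lambda_{t^*}\le b(T-t^*)+C'$, with $C'$ independent of $T$. This gives
$$M^\gamma_{t^*}\ge e^{-\gamma C'}e^{\psi T}e^{-b(T-t^*)}.$$
Consequently,
$$e_T(\varepsilon)\le P_\varepsilon(\Lambda_{t^*}<0)+C\,E_\varepsilon e^{-b(T-t^*)}\le(1+Ce^{\gamma C'})e^{-\psi T}.$$
Both rates are therefore at least $\psi$. Let $\varepsilon\downarrow0$ and then $\gamma\uparrow K/(4I)$.

The last claim holds because $K(1-K/(4I))$ is strictly increasing in $K$ on $[0,\frac34I]$. ■

### 5.3 Unknown size of the difference in risk

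We now require one plan to work for all small $\varepsilon$ of either sign. The step size of the floor rule must then be estimated.

Fix $\kappa\in(0,3/4)$, a bounded measurable function $k$ and a concave function $v$. The *two-stage rule* waits for $n$ periods and computes $Y=n^{-1}\sum_{j<n}\zeta_jk(x_j)$. For the next $N$ periods it uses the floor rule for $|Y|v$, toward action 1 if $Y>0$ and toward action 2 if $Y<0$. If $Y=0$ or $\|Yv\|_\infty>d$, it continues to wait. The next lemma is proved in the Appendix.

**Lemma 6** *Let $\delta\in(0,1)$. Suppose that $\|k\|_\infty,\|v\|_\infty\le1/\delta$, $\langle h,k\rangle\ge\delta$, and $\langle h,k\rangle\|v\|^2\le(1-\delta)\langle h,v\rangle$. There is $\varepsilon_0>0$, depending only on $\delta$ and $\kappa$, such that for $0<|\varepsilon|<\varepsilon_0$ the two-stage rule satisfies $e_{n+N}(\varepsilon)\le C(1+2\Theta)e^{-\Theta}$, where $C$ is as in Lemma 3 and*
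$$\Theta=\frac{\varepsilon^2\langle h,k\rangle}2\min\Big\{\frac{(1-\delta)\,n\,\langle h,k\rangle}{\|k\|^2},\ \kappa N\langle h,v\rangle\Big\}.$$

**Proposition 3** *With two actions and $p_0=1/2$, and with plans that may depend on $F$ and $G$,*
$$\sup_{\text{plans}}\ \liminf_{\varepsilon\to0}\frac{r(\varepsilon)}{\varepsilon^2}=\Big(\frac1I+\frac1K\Big)^{-1},$$
*where $\varepsilon$ takes both signs. This is at most $\frac37I$, with equality if and only if $\sigma=\|h\|$.*

**Proof.** Let $\tau=K/(I+K)$, so that $\tau I$ and $(1-\tau)K$ both equal the claimed value.

*Upper bound.* By Lemma 5 with $y=1$, every plan has
$$\liminf_{\varepsilon\to0}\frac{r(\varepsilon)}{\varepsilon^2}\le\max\Big\{(1-\tau)K+\delta,\ \frac{\tau I(1+z)^2+\delta}{z^2}\Big\}.$$
Let $\delta\downarrow0$ and $z\to\infty$.

*Construction.* Take $v_0$ and $\sigma_0$ as in the proof of Proposition 1. Use the two-stage rule with
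$$k=h,\qquad v=\frac{(1-\delta)\sigma_0}{\|h\|^2}v_0,\qquad n=\lceil\tau T\rceil,\qquad N=T-n .$$
For small $\delta$ the hypotheses of Lemma 6 hold, and $\Theta=(1-\delta)\varepsilon^2\min\{nI,\ N\kappa\sigma_0^2/2\}$. Let $\delta\downarrow0$, $\kappa\uparrow3/4$ and $\sigma_0\to\sigma$.

The last claim follows from $K\le\frac34I$. ■

**Remark 1** *If plans may use processes that are not MRA, the values in Propositions 2 and 3 both equal $I$.*

**Proof.** Under $P_0$, one of the actions is chosen at date $T$ with probability at least $1/2$. Lemma 4 with $y=0$ and $z=\pm1$ then gives the upper bound. For the converse, wait for $T$ periods and choose according to the sign of $\sum_j\zeta_jh(x_j)$. By (10) in the Appendix, for any $\delta>0$ and all small $|\varepsilon|$, the error is at most $2\exp(-(1-\delta)I\varepsilon^2T)$. ■

Our last result removes the dependence of the plan on $F$ and $G$. For a concave function $u$ with $\langle h,u\rangle>0$, let
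$$I_u=\frac{\langle h,u\rangle^2}{2\operatorname{Var}_Hu}.$$
To leading order, $I_u\varepsilon^2$ is the rate of an experiment that samples both actions equally and selects the higher average of $u$ (see Glynn and Juneja, 2004). If $u$ is strictly concave, then $\langle h,u\rangle>0$ for every pair $F,G$ that we consider.

**Proposition 4** *Let there be two actions and $p_0=1/2$. For every concave $u$ and every $c<3/7$ there is a plan, depending only on $u$ and $c$, such that*
$$\liminf_{\varepsilon\to0}\frac{r(\varepsilon)}{\varepsilon^2}\ge c\,I_u$$
*whenever $F$ SOSDs $G$ and $\langle h,u\rangle>0$. For $u(x)=-x^2$ on $[-1,1]$, no plan has this property with $c>3/7$.*

**Proof.** Choose $\eta\in(0,1)$ and $\kappa\in(0,3/4)$ with $\frac47(1-\eta)^2\kappa\ge c$. The agent first waits for $\lceil\eta T\rceil$ periods and computes the sample mean $\bar u$ and sample variance $\hat\omega$ of $u(x_t)$. If $\hat\omega=0$ she continues to wait. Otherwise she uses the two-stage rule with
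$$k=u-\bar u,\qquad v=(1-\eta)k/\hat\omega,$$
dividing the remaining periods in the ratio $n:N=3:4$, up to rounding.

Fix $F$ and $G$, and let $\omega=\operatorname{Var}_Hu$. Consider the event that both $\hat\omega/\omega$ and $\|k\|^2/\omega$ lie in $[1-\delta,1+\delta]$. The preliminary payoffs have distribution $H$ for every $\varepsilon$. By Hoeffding's inequality, the event therefore fails with probability $O(e^{-c'T})$, where $c'>0$ does not depend on $\varepsilon$.

For small $\delta$ the hypotheses of Lemma 6 hold on this event. Indeed, $k$ and $v$ are uniformly bounded, $\langle h,k\rangle=\langle h,u\rangle$, and the last hypothesis reads $(1-\eta)\|k\|^2/\hat\omega\le1-\delta$. On this event $\Theta=O(T)$ and
$$\Theta\ge\frac{\varepsilon^2I_u}{1+\delta}\min\{(1-\delta)n,\ (1-\eta)\kappa N\}.$$
Let $T\to\infty$ and then $\varepsilon\to0$. The plan does not depend on $\delta$, so we may then let $\delta\downarrow0$. The lower limit is at least $\frac47(1-\eta)^2\kappa I_u$.

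For the last claim, let $F$ pay $0$ for sure and let $G$ pay $\pm1$ with equal probabilities. Then $h=1+2u$ on the support of $H$, so $I_u=I$, and Proposition 3 applies. ■

## 6 Discussion

Our results separate two costs of monotone risk aversion. The factor $\sigma^2/\|h\|^2$ reflects the requirement that responses be concave. It depends on the lotteries, and it equals one with three prizes. The constants $3/4$, $39/64$ and $3/7$ remain even then. They arise because an impartial learner cannot simply act on a conclusion. Past evidence can determine how she responds, but any systematic change in her behavior must be driven by new payoffs.

The upper bounds on rates cover all the processes in Proposition 3 of OS, including their slow versions. Our constructions do not satisfy the non-shrinking condition assumed there, because they stop responding to risk near the floor and while waiting.

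We have not found the optimal rate at a fixed difference in risk, or with three or more distinct payoff distributions. The constructions of Section 5 also use the horizon, and we make no claim that their rates can be reached without it.

## 7 Appendix

**Proof of Lemma 2**

*Step 1: a one period inequality.* Let $V:[0,1]\to[0,\infty)$ be convex and twice continuously differentiable. Define
$$R(p,z)=V(p+z)-V(p)-V'(p)z\ge0,\qquad J(p,y)=pR(p,qy)+qR(p,-py).$$
Suppose that $V'(p)<0<V''(p)$ at every $p\in(0,1)$ with $V(p)>0$, and write $\ell=-V'(p)/V''(p)$. Suppose also that the following hold at all such $p$, with constants independent of $p$:

(a) $4pq\,V'(p)^2\le\kappa_0V(p)V''(p)$.

(b) There is $m>0$ such that $J(p,y)\ge m\,pq\,V''(p)y^2$ whenever $p+qy$ and $p-py$ lie in $[0,1]$.

(c) For each $\delta\in(0,1)$ there is $\rho>0$ such that $V''(z)\ge(1-\delta)V''(p)$ whenever $z\in[0,1]$ and $|z-p|\le\rho\ell$.

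We claim that, for $\kappa>\kappa_0$ and small $\varepsilon>0$, every MRA process satisfies
$$E_\varepsilon[V(p_{t+1})\mid s_t]\ge e^{-\kappa\sigma^2\varepsilon^2/2}\,V(p_t).\tag{9}$$

This is immediate if $p=p_t\in\{0,1\}$ or $V(p)=0$. Otherwise take $g$ from Lemma 1(i), and let $\varepsilon\le1/2$. Jensen's inequality, the bound $1\pm\varepsilon h\ge1-\varepsilon$, and (1) give
$$\begin{aligned}E_\varepsilon[V(p_{t+1})\mid s_t]-V(p)&\ge2\varepsilon pq\,V'(p)\langle h,g\rangle+(1-\varepsilon)\int J(p,g)\,dH\\&\ge pq\,V''(p)\int\Phi\,dH,\end{aligned}$$
where
$$\Phi=-2\varepsilon\ell\varphi g+(1-\varepsilon)\frac{J(p,g)}{pq\,V''(p)}.$$

By (b), $\Phi\ge-2\varepsilon\ell\varphi g+mg^2/2$. Hence $\Phi\ge-2\varepsilon^2\ell^2\varphi^2/m$ everywhere, and $\Phi<0$ only where $|g|\le4\varepsilon\ell|\varphi|/m$.

Consider a payoff at which $\Phi<0$ and $|\varphi|\le\rho m/(4\varepsilon)$. There $|g|\le\rho\ell$, so (c) gives $J(p,g)\ge(1-\delta)pq\,V''(p)g^2/2$. Minimizing over the value of $g$ yields
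$$\Phi\ge-\frac{2\varepsilon^2\ell^2\varphi^2}{(1-\varepsilon)(1-\delta)}.$$
By (a), $2pq\,V''(p)\ell^2\le\kappa_0V(p)/2$. Therefore
$$E_\varepsilon[V(p_{t+1})\mid s_t]\ge V(p)\left(1-\frac{\kappa_0\varepsilon^2}2\left[\frac{\sigma^2}{(1-\varepsilon)(1-\delta)}+\frac1m\int_{|\varphi|>\rho m/(4\varepsilon)}\varphi^2\,dH\right]\right).$$
The last integral tends to zero with $\varepsilon$, because $\varphi\in L^2(H)$. Taking $\delta$ small and then $\varepsilon$ small proves (9).

*Step 2: part (i).* Choose $\kappa_0\in(3/4,\kappa)$ and $\eta>0$ with $3(2+\eta)^2/16<\kappa_0$. Then
$$Q(q)=1-\frac{(2+\eta)q-\frac43q^2}{\kappa_0}$$
is positive on $[0,1]$, and $Q(0)=1$. Define
$$V(p)=qW(q),\qquad W(q)=\exp\int_0^q\frac{1-Q(z)}{zQ(z)}\,dz .$$
The function $W$ is smooth and positive on $[0,1]$. Differentiating with respect to $p$,
$$V'(p)=-\frac{W(q)}{Q(q)},\qquad V''(p)=\frac{(4p+2\eta)W(q)}{\kappa_0Q(q)^2}.$$
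Condition (a) follows directly. Conditions (b) and (c) hold because $V''$ is continuous and positive on $[0,1]$ and $\ell$ is bounded. Iterating (9) proves (i) with $c=\min W/\max W$.

*Step 3: part (ii).* Choose $b\in(p_0,1/4)$ and an integer $\lambda\ge3$ such that
$$\kappa_0:=4b(1-b)\frac{\lambda}{\lambda-1}<\kappa.$$
Let $V(p)=\max\{b-p,0\}^\lambda$. For $p<b$ we have $VV''/V'^2=(\lambda-1)/\lambda$ and $\ell=(b-p)/(\lambda-1)$. These give (a) and (c).

For (b), note that $V''$ is nonincreasing, so $R(p,z)\ge V''(p)z^2/2$ for $z\le0$. There are three cases.

- If $y\le0$, then $J\ge pR(p,qy)\ge pq\,V''(p)y^2/4$.
- If $y>0$ and $p\ge b/2$, then $J\ge qR(p,-py)\ge b\,pq\,V''(p)y^2/4$.
- If $0<y\le1$ and $p<b/2$, then $J\ge pR(p,by/4)\ge p\,V''(3b/4)b^2y^2/32$, and $V''(3b/4)\ge4^{2-\lambda}V''(p)$.

Since $V\le q$ and $V(p_0)>0$, iterating (9) proves (ii). ■

**Proof of Lemma 6**

Let $\varepsilon>0$ and $\mu=\varepsilon\langle h,k\rangle$. The variables $\zeta_jk(x_j)$ have mean $\mu$ and second moment $\|k\|^2$, and they differ from their mean by at most $2/\delta$. Also $\mu\le\varepsilon\|k\|$ and $\|k\|\ge\delta$. For $\varepsilon\le\delta^3$ and $z\in[0,1]$, Bernstein's inequality gives
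$$P_\varepsilon(|Y-\mu|\ge z\mu)\le2\exp\Big(-\frac{nz^2\mu^2}{2\|k\|^2+4\mu/(3\delta)}\Big)\le2\exp\Big(-\frac{(1-\delta)nz^2\mu^2}{2\|k\|^2}\Big).\tag{10}$$
Let $Z=\min\{1,|Y/\mu-1|\}$. Then $P_\varepsilon(Z\ge z)\le2e^{-\Theta z^2}$ on $[0,1]$, and so
$$E_\varepsilon e^{\Theta Z^2}=1+\int_0^12\Theta z\,e^{\Theta z^2}P_\varepsilon(Z\ge z)\,dz\le1+2\Theta .$$

If $Z<1$, then $0<Y<2\mu$ and $\|Yv\|_\infty\le2\varepsilon/\delta^2$. Take $\varepsilon$ so small that $2\varepsilon/\delta^2\le d$ and $(1+\varepsilon)(1+2C\varepsilon/\delta^2)(1-\delta)\le1$. The agent then uses the floor rule for $Yv$ toward action 1, and the square bracket in (3) is at least
$$\frac{\langle h,v\rangle}{\langle h,k\rangle}\Big(\mu Y-\frac{Y^2}2\Big)=\frac{\varepsilon^2\langle h,k\rangle\langle h,v\rangle}2(1-Z^2).$$
Conditional on the first stage, the error is therefore at most $Ce^{-\Theta(1-Z^2)}$. This bound also holds when $Z=1$, because $C\ge1$. Taking expectations completes the proof. ■
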